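# The Cost of an Unreliable Diagonal in Positive-Semidefinite Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries of a corrupted $n\times n$ positive semidefinite (psd) matrix must be read to compute a rank-$k$ approximation when the diagonal corruption parameter used by earlier algorithms is unknown. For relative squared noise $\eta$ and additive error $\epsilon$, the answer is $\Theta(nk/\epsilon+\eta^2n^2/\epsilon^2)$. This holds when $\epsilon$ and $\eta/\epsilon^2$ are below absolute constants and $n\ge k/\epsilon^3$. For $\eta>4\epsilon^2$, no number of queries suffices.

We also prove that the method of Tian's thesis, which uses only that $2\times2$ principal submatrices are psd, cannot always reach this bound. For matrices with only that property, fixed $k$ and $\epsilon$, and the same range of parameters, the query complexity is $\Theta(n+n^{3/2}\sqrt\eta+\eta^2n^2)$. Our algorithm avoids the middle term on psd matrices by means of a fourth-moment inequality for their entries.

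# Chapter 1. Introduction

An algorithm that reads only a few entries of a large kernel matrix needs some way to locate the important ones. For a psd matrix $A$, the diagonal serves this purpose, since
$$A_{ij}^2\le A_{ii}A_{jj}.\tag{1.1}$$
Tian [Tia26] turns (1.1) into an exact length-squared sampler that uses $O(n)$ queries in expectation. The same result appears in the joint paper [BEMT26].

Now suppose that we can query only a corrupted matrix $B=A+N$, where $\|N\|_F^2\le\eta\|A\|_F^2$. Even a little noise can erase the diagonal entries on which the sampler relies. The robust algorithms of [BCW20, Tia26, BEMT26] therefore take as input a bound on
$$\phi_{\max}=\max\Big\{1,\ \max_i \frac{A_{ii}}{|B_{ii}|}\Big\},$$
and their cost grows with its square. One erased entry makes $\phi_{\max}$ infinite, and Tian asks whether it can be estimated from queries. We address the underlying question: *what does low-rank approximation cost when the diagonal cannot be trusted?*

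## 1.1 Our Results

Call an algorithm *$\epsilon$-accurate* on a class of pairs $(A,B)$ if, given entry access to $B$, it returns with probability at least $2/3$ a matrix $X$ of rank at most $k$ such that
$$\|A-X\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2.\tag{1.2}$$
Below, $c>0$ is a sufficiently small absolute constant. Our first theorem gives the limit to which [Tia26, Theorem 11] can be improved.

**Theorem 1.** *Let $\epsilon\le10^{-4}$, $n\ge k/\epsilon^3$, $\eta\in[0,1]$ and $1\le\phi\le\infty$. Consider pairs with $A$ psd, noise level $\eta$ and $\phi_{\max}\le\phi$. If $\eta>4\epsilon^2$, no algorithm is $\epsilon$-accurate. If $\eta\le c\epsilon^2$, the optimal number of queries is*
$$\Theta\left(\frac{nk}{\epsilon}+\min\left\{\frac{\phi^2nk}{\epsilon},\ \frac{\eta^2n^2}{\epsilon^2}\right\}\right).$$

Taking $\phi=\infty$, the price of knowing nothing about the diagonal is an additive term that does not depend on $k$. We show that this price must be paid even on the uncorrupted identity matrix. Hence no procedure for estimating $\phi_{\max}$ can avoid it.

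Our second theorem is a barrier for the method of [Tia26]. Call a symmetric matrix *locally psd* if its diagonal is nonnegative and it satisfies (1.1). The proof of [Tia26, Theorem 11] applies unchanged to these matrices. Without a bound on $\phi_{\max}$, they can be polynomially harder than psd matrices.

**Theorem 2.** *Let $\epsilon\le10^{-4}$ and $k\le\epsilon n$. Consider pairs with $A$ locally psd and noise level $\eta$, with no bound on $\phi_{\max}$.*

*(a) If $k/n\le\eta\le\epsilon$, every $\epsilon$-accurate algorithm needs $\Omega(n^{3/2}\sqrt{\eta k}/\epsilon)$ queries.*

*(b) If $\eta\le c\epsilon^2$, the optimal number of queries is $\Theta(n+n^{3/2}\sqrt\eta+\eta^2n^2)$, with constants depending on $k$ and $\epsilon$.*

Thus, for fixed $k$ and $\epsilon$, an analysis based on (1.1) alone can give $O(n)$ queries only when $\eta=O(1/n)$. For psd matrices the true threshold is $\eta=\Theta(n^{-1/2})$. At that noise level the two problems cost $\Theta(n^{5/4})$ and $\Theta(n)$ queries, respectively.

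One algorithm attains both upper bounds. On psd matrices its analysis uses the inequality
$$\sum_j\frac{A_{ij}^4}{\|A_{*,j}\|_2^2}\le4A_{ii}^2,$$
which we have not seen elsewhere. Table 1.1 compares the guarantees.

| Result | Needs a bound on $\phi_{\max}$ | Needs noise spread over rows | Queries |
|---|---|---|---|
| [BCW20] | yes | yes | $\widetilde O(\phi_{\max}^2nk/\epsilon)$ |
| [Tia26, BEMT26] | yes | no | $O(\phi_{\max}^2nk/\epsilon^2)$ in expectation |
| This work | yes | no | $O(\phi_{\max}^2nk/\epsilon)$ |
| This work | no, only on $\eta$ | no | $O(nk/\epsilon+\eta^2n^2/\epsilon^2)$ |

Table 1.1: Robust psd approximation with additive error $O(\epsilon+\sqrt\eta)\|A\|_F^2$. The last two rows assume $n\ge k/\epsilon^3$.

## 1.2 Outline

Chapter 2 fixes notation and reviews earlier work. Chapter 3 proves the lower bounds. Chapter 4 gives the algorithm that matches them. Chapter 5 lists what remains open.

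# Chapter 2. Background

## 2.1 Preliminaries

We write $M_{*,j}$ and $M_{i,*}$ for the columns and rows of $M$. We write $M_k$ for a best rank-$k$ approximation and set $|M|=(M^\top M)^{1/2}$. In the definition of $\phi_{\max}$, we read $0/0$ as $0$.

Let $\|M\|_{(k)}=\|M_k\|_F$. This equals the maximum of $\|MV\|_F$ over matrices $V$ with at most $k$ orthonormal columns, so it is a norm. It is monotone on psd matrices.

**Fact 1** ([Bha97, Chapter V]). If $R$ and $R'$ are psd and $R^2\preceq R'^2$, then $R\preceq R'$.

**Fact 2** ([AY81]). If $A$ is psd and $G$ is square of the same size, then $\||G|-A\|_F\le\sqrt2\,\|G-A\|_F$.

**Fact 3.** If $X$ satisfies (1.2) and $\Pi$ projects onto its column space, then
$$\|\Pi A\|_F^2\ge\|A_k\|_F^2-\epsilon\|A\|_F^2.$$

Fact 3 follows from $\|A-X\|_F^2\ge\|A\|_F^2-\|\Pi A\|_F^2$.

## 2.2 Robust Low-Rank Approximation

Algorithms may be adaptive and randomized. Query counts are worst-case unless stated otherwise. By halting an algorithm if necessary, we may assume that its query bound and rank bound hold on every input.

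Musco and Woodruff [MW17] prove an $\Omega(nk/\epsilon)$ lower bound for relative-error psd approximation by hiding all-ones blocks in an identity matrix. Bakshi, Chepurko, and Woodruff [BCW20] introduce the robust model. They scale up the blocks and corrupt their diagonals to obtain an $\Omega(\phi_{\max}^2nk/\epsilon)$ lower bound. Our Theorem 5 uses their construction, with parameters chosen to cover every pair $(\eta,\phi)$. The main new contributions are its tightness and the separation in Theorem 2.

Section 5.1 of the full version of [BCW20] also writes the lower bound as $\Omega(\eta^2n^2k/\epsilon^2)$. Theorem 1 shows that this form cannot hold for all $\eta$ and $k$. With $\epsilon$ fixed, $\eta=n^{-1/4}$ and $k\approx n^{1/4}$, it would give $n^{7/4}$, whereas $O(n^{3/2})$ queries suffice.

## 2.3 Sampling Primitives

Our algorithm combines familiar parts. It proposes pairs of indices from the diagonal as in [Tia26], and mixes in the uniform distribution as in defensive importance sampling [Hes95]. Rejection sampling needs a known envelope, so we replace it with priority sampling [DLT07]. Using sampled entries as a guide to row or column norms goes back at least to [BCW20].

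We analyze the span of the chosen columns with the unbiased linear combinations of [FKV04]. We then project onto this span on both sides, as in [WZ13], and estimate the resulting small matrix by importance sampling [DKM06].

# Chapter 3. Lower Bounds

## 3.1 The Error Floor

We first show that the $O(\sqrt\eta)$ term in the robust guarantee is necessary, even with an intact diagonal and unlimited queries.

**Proposition 3.** *Let $n\ge2k$ and $4\epsilon^2<\eta\le1$. No algorithm is $\epsilon$-accurate on psd pairs with noise level $\eta$ and $\phi_{\max}=1$.*

*Proof.* Let $B=I_{2k}\oplus0$. Let $H$ consist of $k$ diagonal blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, padded with zeros. The matrices $A^\pm=B\pm\sqrt\eta H$ are psd and have the same diagonal as $B$. They satisfy
$$\|A^\pm\|_F^2=2k(1+\eta),\qquad\|A^\pm-B\|_F^2=2k\eta,\qquad\|A^\pm_k\|_F^2=k(1+\eta)+2k\sqrt\eta.$$
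For a projector $\Pi$ of rank at most $k$,
$$\|\Pi A^\pm\|_F^2\le k(1+\eta)\pm2\sqrt\eta\operatorname{tr}(\Pi H).$$
For one of the two signs, this falls short of $\|A_k^\pm\|_F^2$ by at least $2k\sqrt\eta>\epsilon\|A^\pm\|_F^2$. By Fact 3, no output satisfies (1.2) for both signs. The algorithm sees the same $B$ in both cases, so it fails on one with probability at least $1/2$. □

## 3.2 Hiding a Pattern

Both query lower bounds use one construction. Fix a symmetric $b\times b$ matrix $T$ and an integer $1\le\kappa\le k$. Choose $\kappa$ disjoint ordered $b$-tuples from $[n]$ uniformly at random. Form $A$ from $I_n$ by replacing the principal submatrix on each tuple with $T$. Form $B$ from $A$ by resetting the diagonal to all ones.

**Lemma 4.** *Let $\epsilon\le10^{-4}$ and $k\le\epsilon n$. Suppose $T$ has $z$ nonzero off-diagonal entries and*
$$\|T\|_2^2\ge\tfrac13\|T\|_F^2,\qquad\kappa\|T\|_F^2\ge30\epsilon n,\qquad\kappa b\le n/50.$$
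*An algorithm that is $\epsilon$-accurate on these pairs needs at least $n^2/(8z)$ queries. If $\kappa=1$, this also bounds from below its expected number of queries on input $I_n$.*

*Proof.* Let $T_1,\dots,T_\kappa$ be the copies of $T$, padded with zeros to size $n\times n$, and put $M=\kappa\|T\|_F^2$. Let $\Pi$ project onto the column space of the output. We have
$$\|A_k\|_F^2\ge M/3,\qquad\|A\|_F^2\le n+M,\qquad\|\Pi A\|_F^2\le k+\sum_l\|\Pi T_l\|_F^2.$$
When the algorithm succeeds, Fact 3 gives
$$\sum_l\|\Pi T_l\|_F^2\ge M/3-2\epsilon n-\epsilon M\ge M/4.$$
The copies are exchangeable, so
$$\mathbb E\|\Pi T_1\|_F^2\ge\|T\|_F^2/6.\tag{3.1}$$

We now bound this expectation from above. Fix the random seed and all tuples except the first. Let $B^0$ be the input with the first copy omitted. Let $\Pi^0$ be the projector obtained by running the algorithm on $B^0$, using at most $q$ queries. The first tuple is uniform among $n'=n-(\kappa-1)b$ free indices, and $n'-1\ge0.98n$.

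The matrices $B$ and $B^0$ differ in $z$ positions. The run on $B^0$ reads one of them with probability at most $qz/(n'(n'-1))$. Otherwise the two runs agree and $\Pi=\Pi^0$.

Take a unit eigenvector of $T$, and let $u$ be its copy on the first tuple. The matrix $\mathbb E[uu^\top]$ has trace one and is invariant under permutations of the free indices. Its eigenvalue on their all-ones vector is at most $b/n'$. Its other eigenvalues are at most $1/(n'-1)$. Thus
$$\mathbb E\|\Pi^0u\|_2^2\le\frac{b+k}{n'-1}<0.03.$$
Summing over an eigenbasis of $T$, weighted by the squared eigenvalues, we obtain
$$\mathbb E\|\Pi T_1\|_F^2\le\left(\frac{qz}{(0.98n)^2}+0.03\right)\|T\|_F^2.$$
Together with (3.1), this gives $q\ge n^2/(8z)$. If $\kappa=1$, then $B^0=I_n$, and averaging over the seed lets us replace $q$ by the expected query count on $I_n$. □

## 3.3 Positive Semidefinite Matrices

**Theorem 5.** *Let $\epsilon\le10^{-4}$, $k\le\epsilon n$, $0\le\eta\le\epsilon$ and $1\le\phi\le\infty$. An algorithm that is $\epsilon$-accurate on psd pairs with noise level $\eta$ and $\phi_{\max}\le\phi$ needs*
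$$\Omega\left(\frac{nk}{\epsilon}+\min\left\{\frac{\phi^2nk}{\epsilon},\frac{\eta^2n^2}{\epsilon^2}\right\}\right)$$
*queries. If $\phi=\infty$, it makes $\Omega(\eta^2n^2/\epsilon^2)$ queries in expectation on $A=B=I_n$.*

*Proof.* Let $T$ be the $b\times b$ matrix with every entry equal to $h$, where
$$b_0=\sqrt{30\epsilon n/\kappa},\qquad b=\left\lceil\min\Big\{b_0,\ \max\Big\{\frac{b_0}\phi,\frac{30\epsilon}\eta\Big\}\Big\}\right\rceil,\qquad h=\max\{1,b_0/b\}.$$
The quantity inside the ceiling is at least $1$, so rounding at most doubles it. Hence $\kappa b\le2\kappa b_0\le11\epsilon n\le n/50$. Also, $T$ has rank one and $\kappa\|T\|_F^2\ge\kappa b_0^2=30\epsilon n$.

The matrix $A$ is psd, and $\phi_{\max}=h\le\phi$. If $h=1$, there is no noise. If $h>1$, then $b<b_0$, which forces $b\ge30\epsilon/\eta$. In this case
$$\|N\|_F^2\le\kappa bh^2=30\epsilon n/b\le\eta n\le\eta\|A\|_F^2.$$
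Lemma 4 gives the bound $n^2/(8b^2)$. Take $\kappa=k$ for the first claim and $\kappa=1$ for the second. □

Estimating $\phi_{\max}$ itself is harder still. Take $\kappa=1$, $b=2$ and $h=1+\sqrt{\eta n/2}$ for any $\eta>0$. The noise bound holds and $\phi_{\max}=h$, but $B$ differs from $I_n$ only at one random pair of symmetric positions. Distinguishing $\phi_{\max}=1$ from $\phi_{\max}=h$ therefore takes $\Omega(n^2)$ queries.

## 3.4 Locally Positive Semidefinite Matrices

Under (1.1) alone, a single erased diagonal entry can hide a whole star.

*Proof of Theorem 2(a).* Take $\kappa=k$ and
$$h=\sqrt{\frac{\eta n}k}\ge1,\qquad s=\left\lceil\frac{15\epsilon n}{kh}\right\rceil,\qquad T=\begin{pmatrix}h&\sqrt h\,\mathbf 1^\top\\ \sqrt h\,\mathbf 1&I_s\end{pmatrix}.$$
The resulting matrix $A$ is locally psd, and
$$\|N\|_F^2=k(h-1)^2\le\eta n\le\eta\|A\|_F^2.$$

We check the conditions of Lemma 4. Since $\eta\le\epsilon$, we have $15\epsilon n/(kh)\ge15\sqrt{\epsilon n/k}\ge15$. Thus $b=s+1\le30\epsilon n/(kh)$, and so $kb\le n/50$. Next,
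$$\|T\|_F^2=h^2+2hs+s\le3(h^2+hs)=3\|T_{*,1}\|_2^2\le3\|T\|_2^2.$$
Finally, $k\|T\|_F^2\ge2khs\ge30\epsilon n$. As $z=2s$, the number of queries is at least
$$\frac{n^2}{16s}=\Omega\Big(\frac{nkh}\epsilon\Big)=\Omega\Big(\frac{n^{3/2}\sqrt{\eta k}}\epsilon\Big).\qquad\square$$

# Chapter 4. Sampling with an Unreliable Diagonal

In this chapter we match the lower bounds. The algorithm receives a sampling budget $q$ and is told neither $\eta$ nor $\phi_{\max}$.

> **Algorithm 1: Robust Low-Rank Approximation by Priority Sampling**
>
> **Input:** entry access to $B$, rank $k$, accuracy $\epsilon\in(0,1)$, budget $q\ge1$.
>
> Set $m=\lceil k/\epsilon\rceil$ and $t=\lceil m^2/\epsilon^2\rceil$.
>
> 1. Read the diagonal and let $D=\sum_i|B_{ii}|$. Set $d_i=\frac{|B_{ii}|}{2D}+\frac1{2n}$, or $d_i=1/n$ if $D=0$. Write $p_{ij}=qd_id_j$.
> 2. Draw $L\sim\mathrm{Poisson}(q)$. If $L>100q$, return $0$. Otherwise draw $L$ independent pairs $(i,j)\sim d\times d$. Give each draw the priority $B_{ij}^2/(p_{ij}U)$, using a fresh uniform $U\in(0,1)$.
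> 3. Let $S$ contain the column indices of the $m$ draws of highest priority, or of all draws if $L<m$. Read $B_{*,S}$ and compute an orthonormal basis $Q\in\mathbb R^{n\times m'}$ for its span. If $m'=0$, return $0$.
> 4. Let $\ell_i=\|Q_{i,*}\|_2^2/m'$. Let $\widehat K$ be the average of $B_{ij}Q_{i,*}^\top Q_{j,*}/(\ell_i\ell_j)$ over $t$ independent pairs $(i,j)\sim\ell\times\ell$.
> 5. Return $X=Q\widehat K_kQ^\top$ in factored form.

The algorithm reads $O(n+q+nm+t)=O(q+nk/\epsilon+k^2/\epsilon^4)$ entries.

The case $A=0$ is trivial. In the analysis we scale so that $\|A\|_F=1$ and assume $\eta\le1$, so that $\|B\|_F\le2$. We abbreviate
$$a_j=A_{jj},\qquad r_j=\|A_{*,j}\|_2^2,\qquad g_j=\sum_i\frac{A_{ij}^4}{p_{ij}r_j}.$$
Terms with $r_j=0$ are read as zero. The quantity $g_j$ measures how poorly Step 2 covers the large entries of column $j$.

## 4.1 A Fourth-Moment Inequality

In a psd matrix, many indices that correlate strongly with a common index must also correlate with one another. The next lemma quantifies this. It fails for the stars of Section 3.4 when $s\gg h$.

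**Lemma 6.** *If $A$ is psd, then $\sum_jA_{ij}^4/r_j\le4A_{ii}^2$ for every $i$.*

*Proof.* Put $x_j=A_{ij}$, $\rho_j=x_j^2/r_j$ and $y_j=\rho_jx_j$. The sum to be bounded is
$$F=\sum_j\rho_jx_j^2=e_i^\top Ay.$$
Order the indices so that $\rho_j$ is nonincreasing. Then $\sum_{l\ge j}y_l^2\le\rho_jF$. By symmetry of $A$ and Cauchy–Schwarz,
$$y^\top Ay\le2\sum_j|y_j|\sum_{l\ge j}|A_{jl}||y_l|\le2\sum_j|y_j|\sqrt{r_j\rho_jF}=2F^{3/2},$$
where the last step uses $\sqrt{r_j\rho_j}=|x_j|$. Since $A$ is psd,
$$F^2=(e_i^\top Ay)^2\le A_{ii}\,y^\top Ay\le2A_{ii}F^{3/2}.$$
Hence $F\le4A_{ii}^2$. □

## 4.2 The Span of the Sampled Columns

Call column $j$ *good* if $\|N_{*,j}\|_2<\sqrt{r_j}/2$. Let $G$ be $B$ with all other columns set to zero. Then
$$\|G-A\|_F^2\le4\eta,\qquad\|G_{*,j}\|_2^2\le\tfrac94r_j.\tag{4.1}$$
Set $\lambda=80/m$. Let $S_0$ contain the column indices of all draws with priority at least $\lambda$. For this definition we imagine making the draws even when $L>100q$. Let $P_0$ project onto the span of $B_{*,S_0}$.

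**Lemma 7.** *With probability at least $0.94$, the algorithm reaches Step 3 and $S_0\subseteq S$. Moreover, for all fixed $v,x\in\mathbb R^n$,*
$$\mathbb E\|(I-P_0)Gv\|_2^2\le\|G(v-x)\|_2^2+36\sum_j(\lambda+g_j)x_j^2.$$

*Proof.* By Poisson thinning, the numbers of draws of priority at least $\lambda$ in the different columns are independent Poisson variables. Their means are
$$\mu_j=\sum_i\min\{p_{ij},B_{ij}^2/\lambda\}.$$
These means sum to at most $4/\lambda=m/20$. By Markov's inequality, there are more than $m$ such draws with probability at most $0.05$. Also, $L>100q$ with probability at most $0.01$. This proves the first claim.

Fix a good column $j$, and let $c_i=\min\{|A_{ij}|,|B_{ij}|\}$. Since $0\le|A_{ij}|-c_i\le|N_{ij}|$, we have $\sum_ic_i^2\ge r_j/4$. Cauchy–Schwarz gives
$$\frac{r_j^2}{16}\le\mu_j\sum_{i:\,c_i>0}\frac{c_i^4}{\min\{p_{ij},c_i^2/\lambda\}}\le\mu_jr_j(g_j+\lambda).$$
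The index $j$ belongs to $S_0$ with probability $\pi_j=1-e^{-\mu_j}$, and $1/\pi_j-1\le1/\mu_j$. By (4.1),
$$(1/\pi_j-1)\|G_{*,j}\|_2^2\le36(\lambda+g_j).$$

Now consider the sum of $x_jG_{*,j}/\pi_j$ over good $j\in S_0$. This vector lies in the range of $P_0$ and has mean $Gx$. By independence, its total variance is at most $36\sum_j(\lambda+g_j)x_j^2$. Its expected squared distance from $Gv$ is therefore at most the claimed bound. □

Some of the $g_j$ can be very large. The next lemma shows that for psd $A$, it suffices to control them in an average weighted by the true diagonal. The quadratic form below is a parallel sum [AD69], and the spectral splitting in the proof is in the style of [PS70].

**Lemma 8.** *Let $A$ and $\Delta$ be psd, let $G$ be square, and let $\tau>0$. Define*
$$f(v)=\min_x\left(\|G(v-x)\|_2^2+\|(\tau I+\Delta)x\|_2^2\right).$$
*For any orthonormal $v_1,\dots,v_k$,*
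$$\Big(\sum_{l=1}^kf(v_l)\Big)^{1/2}\le\tau\sqrt k+\sqrt{2\operatorname{tr}(A\Delta)}+\sqrt2\,\|G-A\|_F.$$

*Proof.* The minimizer is linear in $v$, so $f(v)=\|Rv\|_2^2$ for some psd $R$. It suffices to bound $\|R\|_{(k)}$. Taking $x=0$ and $x=v$ shows that $R^2\preceq G^\top G$ and $R^2\preceq(\tau I+\Delta)^2$. By Fact 1,
$$R\preceq|G|,\qquad R\preceq\tau I+\Delta.\tag{4.2}$$

Let $\Pi$ project onto the eigenvectors of $A-\Delta$ with nonnegative eigenvalues. Write matrices in blocks with respect to $\Pi$ and $I-\Pi$. Then
$$A_{11}\succeq\Delta_{11}\succeq0,\qquad\Delta_{22}\succeq A_{22}\succeq0,\qquad A_{12}=\Delta_{12}.$$
Consequently,
$$\operatorname{tr}(A\Delta)=\operatorname{tr}(A_{11}\Delta_{11})+\operatorname{tr}(A_{22}\Delta_{22})+2\|A_{12}\|_F^2\ge\|\Delta_{11}\|_F^2+\|A_{22}\|_F^2.\tag{4.3}$$

Write $R=R^{1/2}\Pi R^{1/2}+R^{1/2}(I-\Pi)R^{1/2}$. The two summands have the same nonzero eigenvalues as $R_{11}$ and $R_{22}$, respectively. Using (4.2),
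$$\|R\|_{(k)}\le\|R_{11}\|_{(k)}+\|R_{22}\|_{(k)}\le\tau\sqrt k+\|\Delta_{11}\|_F+\|A_{22}\|_F+\||G|-A\|_F.$$
The claim follows from (4.3) and Fact 2. □

## 4.3 From a Span to a Rank-$k$ Matrix

**Lemma 9.** *Let $A$ be symmetric. Condition on Step 3, and let $P=QQ^\top$. With probability at least $0.9$,*
$$\|A-X\|_F^2\le\|A-A_k\|_F^2+4\|(I-P)A_k\|_F^2+O(\epsilon+\sqrt\eta).$$

*Proof.* The case $m'=0$ is immediate. Write $A_k=\sum_{l\le k}\nu_lv_lv_l^\top$ using the eigenvalues of largest magnitude. Put $E=A-A_k$ and $P^\perp=I-P$. Since $Ev_l=0$ and $\|E\|_2\le|\nu_l|$,
$$\langle E,A_k-PA_kP\rangle=-\sum_{l\le k}\nu_l(P^\perp v_l)^\top E(P^\perp v_l)\le\|P^\perp A_k\|_F^2.$$
Also, $\|A_k-PA_kP\|_F^2=\|P^\perp A_k\|_F^2+\|PA_kP^\perp\|_F^2\le2\|P^\perp A_k\|_F^2$. Thus
$$\|A-PA_kP\|_F^2\le\|E\|_F^2+4\|P^\perp A_k\|_F^2.\tag{4.4}$$

Each term averaged in Step 4 has mean $Q^\top BQ$ and expected squared Frobenius norm at most $m^2\|B\|_F^2$. Hence $\mathbb E\|\widehat K-Q^\top BQ\|_F^2\le4\epsilon^2$. Let $K=Q^\top AQ$. By Markov's inequality, with probability at least $0.9$,
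$$\zeta:=\|\widehat K-K\|_F\le7\epsilon+\sqrt\eta.$$
The matrix $K^*=Q^\top A_kQ$ has rank at most $k$, and $\|K-K^*\|_F\le1$. Optimality of $\widehat K_k$ gives $\|K-\widehat K_k\|_F\le\|K-K^*\|_F+2\zeta$.

For every $Y$ we have $\|A-QYQ^\top\|_F^2=\|A-PAP\|_F^2+\|K-Y\|_F^2$. Applying this to $\widehat K_k$ and $K^*$ yields
$$\|A-X\|_F^2\le\|A-PA_kP\|_F^2+4\zeta+4\zeta^2.$$
Now use (4.4). □

We can combine these steps. With $v_1,\dots,v_k$ as above, define
$$\mathcal E=\sum_{l\le k}\mathbb E\|(I-P_0)Gv_l\|_2^2.$$
By (4.1), $\mathbb E\|(I-P_0)A_k\|_F^2\le2\mathcal E+8\eta$. Apply Markov's inequality with failure probability $0.1$, together with Lemmas 7 and 9. With probability at least $0.74$,
$$\|A-X\|_F^2\le\|A-A_k\|_F^2+O(\mathcal E+\epsilon+\sqrt\eta).\tag{4.5}$$

## 4.4 Approximation Guarantees

It remains to bound $\mathcal E$. Fix a finite $\phi\ge1$, used only in the analysis. Split the indices into
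$$W=\{i:a_i\le\phi|B_{ii}|\},\qquad Z=[n]\setminus W,$$
and set
$$\xi=\sum_{i\in Z}a_i^2,\qquad\alpha=4\phi\sqrt{n/q},\qquad\beta=2n/\sqrt q.$$
If $\phi=\phi_{\max}$, then $\xi=0$. If $\phi=2$, then $|N_{ii}|\ge a_i/2$ on $Z$, so $\xi\le4\eta$.

Write $p_{ij}=w_iw_j$ with $w_i=\sqrt q\,d_i$. Since $D\le\sqrt n\|B\|_F\le2\sqrt n$,
$$w_i\ge1/\beta\quad\text{for all }i,\qquad w_i\ge a_i/\alpha\quad\text{for }i\in W.\tag{4.6}$$

**Theorem 10.** *Let $A$ be psd and $\eta\le1$. With probability at least $2/3$, Algorithm 1 returns $X$ satisfying*
$$\|A-X\|_F^2\le\|A-A_k\|_F^2+O\left(\epsilon+\sqrt\eta+\min\left\{\frac{\phi_{\max}^2nk}q,\ \frac{nk}q+\frac{\eta n}{\sqrt q}\right\}\right)\|A\|_F^2.$$

*Proof.* Let $\theta_j=\sum_{i\in Z}A_{ij}^4/r_j$. Summing Lemma 6 over $i\in Z$ gives
$$\sum_j\theta_j\le4\xi.$$
By (1.1) and (4.6), $A_{ij}^2/w_i\le\alpha a_j$ for $i\in W$. Therefore $g_j\le(\alpha a_j+\beta\theta_j)/w_j$. Applying (4.6) again, for $a_j>0$ we obtain
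$$g_j\le\begin{cases}\alpha^2+\alpha\beta\theta_j/a_j,&j\in W,\\ \alpha\beta a_j+\beta^2\theta_j,&j\in Z.\end{cases}$$
In both cases $\sqrt{g_j}\le\alpha+\delta_j$, where
$$\delta_j=\begin{cases}\beta\theta_j/(2a_j),&j\in W,\\ \beta\big(a_j/2+\sqrt{\theta_j}\big),&j\in Z.\end{cases}$$
If $a_j=0$, then $g_j=0$ and we set $\delta_j=0$. Using $a_j\sqrt{\theta_j}\le(a_j^2+\theta_j)/2$,
$$\sum_ja_j\delta_j\le\beta\Big(\xi+\frac12\sum_j\theta_j\Big)\le3\beta\xi.$$

Take $\tau=6(\sqrt\lambda+\alpha)$ and $\Delta=6\operatorname{diag}(\delta)$. Then $36(\lambda+g_j)\le(\tau+\Delta_{jj})^2$, so Lemma 7 gives $\mathcal E\le\sum_lf(v_l)$. By Lemma 8 and (4.1),
$$\mathcal E=O(k\lambda+k\alpha^2+\beta\xi+\eta)=O\left(\epsilon+\frac{\phi^2nk}q+\frac{\xi n}{\sqrt q}+\eta\right).$$
Choose the better of $\phi=2$ and, when it is finite, $\phi=\phi_{\max}$. The result follows from (4.5). □

Without Lemma 6, the same algorithm has the following weaker guarantee.

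**Theorem 11.** *Let $A$ be locally psd and $\eta\le1$. If*
$$q\ge\frac k{\epsilon^2}\left(n+n^{3/2}\sqrt\eta+\eta^2n^2\right),$$
*then with probability at least $2/3$, Algorithm 1 has additive error $O(\epsilon+\sqrt\eta)\|A\|_F^2$.*

*Proof.* Take $\phi=2$. By (1.1) and (4.6), the ratio $A_{ij}^2/p_{ij}$ is at most $\alpha^2$ on $W\times W$. It is at most $\alpha\beta\sqrt\xi$ when exactly one index lies in $Z$. On $Z\times Z$ we have $A_{ij}^4/p_{ij}\le\beta^2a_i^2a_j^2$. Thus
$$\sum_jr_jg_j\le\alpha^2+\alpha\beta\sqrt\xi+\beta^2\xi^2=O(\epsilon^2/k).$$
The set $J=\{j:g_j>\epsilon/k\}$ therefore satisfies $\sum_{j\in J}r_j=O(\epsilon)$.

Apply Lemma 7 to each $v_l$, taking $x$ to be $v_l$ with its coordinates in $J$ set to zero. Summing over $l$ and using (4.1),
$$\mathcal E\le\|G_{*,J}\|_F^2+36k(\lambda+\epsilon/k)=O(\epsilon).$$
Now apply (4.5). □

*Proof of Theorem 1.* Proposition 3 and Theorem 5 give the negative statements. For the upper bound, run Algorithm 1 with accuracy a sufficiently small constant multiple of $\epsilon$. Let $q$ be a sufficiently large constant multiple of the claimed bound. Since $\eta\le c\epsilon^2$, Theorem 10 gives (1.2). The query count is $O(q)$, because $n\ge k/\epsilon^3$ implies $k^2/\epsilon^4\le nk/\epsilon$. □

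*Proof of Theorem 2(b).* Theorem 11, with the accuracy rescaled in the same way, gives the upper bound. Psd matrices are locally psd, so Theorem 5 gives $\Omega(n+\eta^2n^2)$. Part (a) supplies the term $n^{3/2}\sqrt\eta$ when $\eta\ge k/n$. For smaller $\eta$ and fixed $k$, that term is $O(n)$. □

# Chapter 5. Discussion

The parameter $\phi_{\max}$ cannot be estimated with sublinearly many queries. An algorithm that promises a given error for all values of $\phi_{\max}$ must pay the additive term $\eta^2n^2/\epsilon^2$ even on the identity. An algorithm with a fixed budget can still benefit from a good diagonal: by Theorem 10, the error of Algorithm 1 adapts to $\phi_{\max}$ without knowledge of it.

With a reliable diagonal, inequality (1.1) is all that optimal length-squared sampling requires. Theorems 1 and 2 show that once the diagonal is unreliable, the rest of the psd condition can save a polynomial factor in low-rank approximation.

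## 5.1 Open Questions

Our upper bound includes $O(k^2/\epsilon^4)$ queries for Step 4, which is why Theorem 1 assumes $n\ge k/\epsilon^3$. The lower bound needs only $n\ge k/\epsilon$. We do not know whether it is tight throughout the remaining range.

For locally psd matrices, our bounds match in $n$ and $\eta$ but not in $k$ and $\epsilon$. It would also be interesting to find the best constant in Lemma 6. Diagonal and rank-one matrices show that it is at least $1$.
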